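\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\wT}{\widetilde{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Group Projected Subspace Pursuit under Block Restricted Isometry of Order $2k$: Recovery at $0.40$ and Failure at $0.45$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Liu and Liu proved that Group Projected Subspace Pursuit (GPSP) recovers every block $k$-sparse signal when the Block Restricted Isometry Constant (BRIC) $\delta_{M,2k}$ is below approximately $0.1188$. We prove the same conclusion for $\delta_{M,2k}\le 0.4$, for every block size $M$ and every $k$. The residual decays geometrically and vanishes after $O(k)$ iterations. The new constant is close to optimal: GPSP can fail with $\delta_{M,2k}\le0.45$ when $M\ge2$, and with $\delta_{1,2k}\le0.465$ when $M=1$. For noisy observations, we extend the range of stable recovery from $0.0916$ to $0.4$, with an error factor that stays bounded as the BRIC tends to zero. Our method also gives exact recovery by subspace pursuit and block subspace pursuit when the constant of order $2k$ is at most $\sqrt2-1$.
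\end{abstract}

\section{Introduction}

In many regression problems the features come in groups, and only a few groups affect the response. For example, when a differential equation with varying coefficients is identified from data, each candidate term contributes one group of columns. Let $A=[F_1,\dots,F_G]\in\R^{N\times GM}$ have blocks $F_g\in\R^{N\times M}$, and let $y\in\R^N$. Selecting $k$ groups means solving
\begin{equation}\label{eq:problem}
\min_c\|Ac-y\|_2^2\quad\text{subject to $c$ having at most $k$ non-zero blocks.}
\end{equation}

Greedy methods for \eqref{eq:problem} are usually analyzed through restricted isometry constants, written $\delta_s$ for $M=1$ and $\delta_{M,s}$ in general. For $M=1$, Dai and Milenkovic \cite{DM09} introduced subspace pursuit (SP) and proved exact recovery for $\delta_{3k}<0.165$. Lee, Bresler and Junge \cite{LBJ13} raised the bound to $0.325$, and Song, Xia and Liu \cite{SXL13} raised it to $0.4859$. Kamali et al.\ \cite{KSHT13} obtained $\delta_{M,3k}<0.1672$ for block subspace pursuit (BSP). The order $3k$ arises because one iteration involves the true support, the current support and $k$ new candidates. Conditions of order $2k$, the order that governs uniqueness of the solution, are less common. Xie \cite{Xie23} gave $\delta_{2k}<0.3568$ for iterative hard thresholding and $\delta_{2k}<1/\sqrt7$ for hard thresholding pursuit.

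Group Projected Subspace Pursuit (GPSP) was proposed by He et al.\ \cite{HKL23}. It admits blocks according to the projection of the residual onto their column spaces, and it discards blocks according to the size of their fitted responses. The work closest to ours is that of He, Liu and Liu \cite{HLL24}. Their Theorem 1 states that GPSP recovers every block $k$-sparse signal if $\delta=\delta_{M,2k}$ satisfies
\begin{equation}\label{eq:old}
\frac{\delta(1+\delta)(3-\delta)(1+2\delta-\delta^2)}{(1-\delta)^6}<1,
\end{equation}
that is, if $\delta$ is below approximately $0.1188$. Their Theorem 2 treats noisy data for $\delta<0.0916$. We know of no later improvement of these bounds.

Two difficulties stand in the way of a large constant. An iteration involves up to $3k$ blocks, while the hypothesis controls only $2k$ at a time. Also, both criteria of GPSP depend on the matrices $F_g^\top F_g$, which may favor wrong blocks. We treat the two together. A vector on $3k$ blocks is written as the mean of a random vector on $2k$ blocks, and the sampling probabilities are chosen so that the variance is expressed through the quantities that GPSP compares.

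The contributions of this paper are the following.
\begin{itemize}
\item Exact recovery by GPSP in $O(k)$ iterations for $\delta_{M,2k}\le0.4$ (Theorem~\ref{thm:main}), and stable recovery under the same condition (Theorem~\ref{thm:noise}).
\item Examples of failure at $0.45$ for $M\ge2$ and at $0.465$ for $M=1$ (Theorem~\ref{thm:fail}).
\item Exact recovery by SP and BSP for $\delta_{M,2k}\le\sqrt2-1$ (Theorem~\ref{thm:bsp}).
\end{itemize}

Several ingredients have precedents. The division into an expanding and a shrinking estimate comes from \cite{DM09,HLL24}. Jain et al.\ \cite{JTD11,JTK14} analyzed two-stage methods through the change of the objective in each stage, and the orthogonality of the residual is central in \cite{SXL13}. Convex combinations of sparse vectors were used by Cai and Zhang \cite{CZ14} for $\ell_1$ minimization. Averages of principal submatrices were used by Blekherman et al.\ \cite{BDMS20} for locally positive semidefinite matrices.

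Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states the main results and reduces them to three estimates, one for each stage of GPSP. Section~\ref{sec:other} concerns SP and BSP, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations and definitions}

The symbol $\|\cdot\|$ is the Euclidean norm, and $1\le k\le G$. A vector $x\in\R^{GM}$ is divided into $G$ blocks of length $M$. Its \emph{support} is the set of indices of its non-zero blocks, and $x$ is \emph{block $s$-sparse} if this set has at most $s$ elements.

For $T\subset\{1,\dots,G\}$, the vector $x_T\in\R^{GM}$ agrees with $x$ on the blocks in $T$ and is zero elsewhere. We write $x_g=x_{\{g\}}$, so $Ax_g$ is the response of block $g$. The orthogonal projector onto the span of the columns of all $F_g$ with $g\in T$ is $P_T$, and $P_g=P_{\{g\}}$. The true signal is $c^*$ and its support is $T^*$.

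\subsection{Review of block restricted isometry property}

\begin{definition}[\cite{EM09}]
The BRIC $\delta_{M,s}$ of $A$ is the smallest $\delta\ge0$ such that
\[
(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2
\]
for every block $s$-sparse $x$.
\end{definition}

Throughout, $\delta\in(0,1)$ is any number with $\delta_{M,2k}\le\delta$, and
\[
\alpha=1-\delta,\qquad \beta=1+\delta,\qquad \kappa=\frac\beta\alpha,\qquad \lambda=\kappa-1=\frac{2\delta}{\alpha}.
\]
The following facts are standard. Part (c) is Wielandt's inequality; see \cite{CW12} for its use in sparse recovery.

\begin{lemma}\label{lem:basic}
Let $|S|,|T|\le2k$, let $x$ be supported on $S$, and let $r\in\R^N$.
\begin{itemize}
\item[(a)] $\alpha\|P_Tr\|^2\le\|(A^\top r)_T\|^2\le\beta\|P_Tr\|^2$.
\item[(b)] $\|(I-P_T)Ax\|^2\le\beta\|x_{S\setminus T}\|^2$. If $|S\cup T|\le2k$, then also $\|(I-P_T)Ax\|^2\ge\alpha\|x_{S\setminus T}\|^2$.
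\item[(c)] If $S\cap T=\varnothing$ and $|S\cup T|\le2k$, then $\|P_TAx\|\le\delta\|Ax\|$.
\end{itemize}
\end{lemma}

\begin{proof}
The submatrix formed by the blocks in $T$ has squared singular values in $[\alpha,\beta]$, which gives (a). For (b), note that $(I-P_T)Ax=(I-P_T)Ax_{S\setminus T}=Ah$, where $h$ agrees with $x$ outside $T$. For (c), let $x'$ be supported on $T$, normalize so that $\|Ax\|=\|Ax'\|=1$, and put $t=\ip{Ax}{Ax'}$. Since $\|x+x'\|=\|x-x'\|$, we have $2+2t\le\kappa(2-2t)$, that is, $t\le\delta$.
\end{proof}

\section{GPSP and Main Results}\label{sec:main}

We study Algorithm 1 of \cite{HLL24}, run until its stopping test is met. Ties may be broken arbitrarily.

\medskip
\noindent\textbf{Algorithm (GPSP).} Let $T^0$ consist of $k$ indices with the largest $\|P_gy\|$, and put $r^0=(I-P_{T^0})y$. For $l=1,2,\dots$ do the following.
\begin{enumerate}
\item \emph{Expanding.} Let $\Delta^l$ consist of $k$ indices with the largest $\|P_gr^{l-1}\|$, and put $\wT^l=T^{l-1}\cup\Delta^l$.
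\item \emph{Fitting.} Let $z^l$ be the vector supported on $\wT^l$ with $Az^l=P_{\wT^l}y$.
\item \emph{Shrinking.} Let $T^l$ consist of $k$ indices in $\wT^l$ with the largest $\|Az^l_g\|$, and put $r^l=(I-P_{T^l})y$.
\item \emph{Stopping.} If $\|r^l\|\ge\|r^{l-1}\|$, return the least squares fit $\widehat c$ supported on $T^{l-1}$.
\end{enumerate}
GPSP always stops, because there are finitely many index sets and the residual norm decreases strictly before the last iteration.

\subsection{Convergence of GPSP}

For $0<\delta\le2/5$, define positive numbers $a,b,\rho$ by
\begin{equation}\label{eq:constants}
a^2=\frac{\delta^2(1+\beta^2)}{\alpha\,\bigl(1-\delta^2(1+\beta^2)\bigr)},\qquad
b^2=\frac{49}{48}\cdot\frac{\beta\delta^2}{\alpha^2},\qquad
\rho^2=1-\frac{1-a^2b^2}{1+\beta a^2}.
\end{equation}
Both $a$ and $b$ increase with $\delta$. At $\delta=2/5$ we have $a^2=1480/987<3/2$ and $b^2=343/540<2/3$. Hence $ab<1$ and $\rho<1$ on the whole range.

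\begin{theorem}\label{thm:main}
Suppose $\delta_{M,2k}\le\delta\le2/5$. Let $c^*$ be block $k$-sparse and $y=Ac^*$. Then GPSP returns $\widehat c=c^*$. Every iteration satisfies $\|r^l\|\le\rho\|r^{l-1}\|$, and $r^L=0$ for some
\begin{equation}\label{eq:count}
L\le k\left(1+\left\lfloor\frac{\log(2\kappa)}{\log(\rho^{-2})}\right\rfloor\right).
\end{equation}
In particular, $L\le k$ when $\delta_{M,2k}\le1/4$.
\end{theorem}

The proof is given in Section~\ref{sec:outline1}. Besides the larger range, the theorem gives a smaller contraction factor. At $\delta=0.1188$, where the factor in \eqref{eq:old} is about $1$, we have $\rho<0.21$. As $\delta\to0$, that factor is $3\delta+O(\delta^2)$, whereas $\rho=\sqrt2\,\delta+O(\delta^2)$.

The next result limits any further improvement of the constant.

\begin{theorem}\label{thm:fail}
Let $\delta=0.45$ if $M\ge2$, and $\delta=0.465$ if $M=1$. For every sufficiently large $k$, there are a matrix $A$ with $\delta_{M,2k}\le\delta$ and a signal $c^*$ with $k$ non-zero blocks such that GPSP, applied to $y=Ac^*$, returns only one true block. This holds however ties are broken.
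\end{theorem}

The construction is in Appendix~\ref{app:fail}. For $M\ge2$, the best constant valid for all $k$ therefore lies in $[0.40,0.45]$.

\subsection{Recovery distortion with perturbed measurements}

For $0<\delta\le2/5$ we have $\delta\sqrt{1+\kappa}<1$ and $1-2\delta-\delta^2>0$. Put
\[
a'=\frac{\sqrt{\beta(1+\kappa)}}{1-\delta\sqrt{1+\kappa}},\qquad
K=\frac1{\sqrt\alpha}\left(1+\max\left\{\frac{\sqrt\beta\,(a'+\kappa a)+ba'+\kappa}{1-ab},\ \frac{2}{1-2\delta-\delta^2}\right\}\right).
\]

\begin{theorem}\label{thm:noise}
Suppose $\delta_{M,2k}\le\delta\le2/5$. Let $c^*$ be block $k$-sparse and $y=Ac^*+e$ with $e\in\R^N$ arbitrary. Then the output of GPSP satisfies
\[
\|c^*-\widehat c\|\le K\|e\|.
\]
\end{theorem}

The proof is given in Section~\ref{sec:outline2}. The factor in \cite[Theorem 2]{HLL24} is $(1+2\delta)/(\delta(1-\delta))$ with $\delta=\delta_{M,2k}<0.0916$. It exceeds $13$ on that range and is unbounded as $\delta\to0$. In comparison, $K<4.8$ at $\delta=0.0916$, and $K\to2+\sqrt2$ as $\delta\to0$. Our factor becomes large near the end of the new range: $K\approx18.5$ at $\delta=0.3$ and $K\approx1160$ at $\delta=0.4$.

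\subsection{Outline of the proof for Theorem~\ref{thm:main}}\label{sec:outline1}

We compare what the expanding stage gains with what the shrinking stage loses. Fix an iteration $l$ and write $T=T^{l-1}$, $\wT=\wT^l$ and $T'=T^l$. Let
\[
Q=T^*\setminus\wT,\qquad U=\|(I-P_{\wT})y\|,\qquad \Gamma=\|(P_{\wT}-P_T)y\|,\qquad \Lambda=\|(P_{\wT}-P_{T'})y\|.
\]
Thus $Q$ is the set of true blocks still missing after the expansion. Since $T$ and $T'$ are subsets of $\wT$,
\begin{equation}\label{eq:pyth}
\|r^{l-1}\|^2=U^2+\Gamma^2,\qquad \|r^l\|^2=U^2+\Lambda^2.
\end{equation}
We call $\Gamma$ the gain and $\Lambda$ the loss.

The three estimates below include noise, so that they also serve for Theorem~\ref{thm:noise}. The first uses the initialization: GPSP cannot miss $k$ true blocks unless the signal is at the noise level.

\begin{theorem}\label{thm:init}
Under the hypotheses of Theorem~\ref{thm:noise}, if $|T^*\setminus T|=k$, then
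\[
\|Ac^*\|\le\frac{2\|e\|}{1-2\delta-\delta^2}.
\]
\end{theorem}

See Appendix~\ref{app:init} for the proof. The second estimate says that the expansion can leave a large part of the signal missing only if its gain is also large.

\begin{theorem}\label{thm:expand}
Under the hypotheses of Theorem~\ref{thm:noise}, if $|T^*\setminus T|\le k-1$, then
\[
\|c^*_Q\|\le a\Gamma+a'\|e\|.
\]
\end{theorem}

See Appendix~\ref{app:expand} for the proof. The third estimate bounds the loss by the same missing part.

\begin{theorem}\label{thm:shrink}
Under the hypotheses of Theorem~\ref{thm:noise},
\[
\Lambda\le b\|c^*_Q\|+\kappa\|e\|.
\]
\end{theorem}

See Appendix~\ref{app:shrink} for the proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $e=0$. If $|T^*\setminus T|=k$, then Theorem~\ref{thm:init} gives $c^*=0$, which contradicts $T^*\ne\varnothing$. So Theorem~\ref{thm:expand} applies in every iteration. Together with Theorem~\ref{thm:shrink} and Lemma~\ref{lem:basic}(b), it gives
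\[
\Lambda\le ab\,\Gamma,\qquad U^2\le\beta\|c^*_Q\|^2\le\beta a^2\Gamma^2.
\]
By \eqref{eq:pyth},
\[
\|r^{l-1}\|^2-\|r^l\|^2\ge(1-a^2b^2)\Gamma^2\ge\frac{1-a^2b^2}{1+\beta a^2}\|r^{l-1}\|^2.
\]
This is $\|r^l\|\le\rho\|r^{l-1}\|$. Hence the stopping test is met only when $r^{l-1}=0$. At that point $A(\widehat c-c^*)=0$, and $\widehat c=c^*$ because the difference is block $2k$-sparse.

To count the iterations we use the ordered tails of the signal, in the spirit of \cite{DM09,SC14}. Let $s_j$ be the norm of $c^*$ after its $j-1$ largest blocks are deleted, so that $s_{k+1}=0$. Suppose $r^l\ne0$ and put $t=\|c^*_{T^*\setminus T^l}\|>0$. Choose $j\le k$ with $s_{j+1}<t\le s_j$. Then $T^l$ misses one of the $j$ largest blocks, so the $j$th largest has norm at most $t$. It follows that $s_j^2\le t^2+s_{j+1}^2\le2t^2$, and Lemma~\ref{lem:basic}(b) gives
\[
\|r^l\|^2\in[\alpha s_j^2/2,\ \beta s_j^2].
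\]
There are at most $k$ such intervals, and the ratio of the endpoints of each is $2\kappa$. Each therefore contains at most $1+\lfloor\log(2\kappa)/\log(\rho^{-2})\rfloor$ of the numbers $\|r^l\|^2$, which proves \eqref{eq:count}. For $\delta=1/4$ we have $\rho^2<0.27$ and $2\kappa=10/3$, so the integer part is zero.
\end{proof}

\subsection{Outline of the proof for Theorem~\ref{thm:noise}}\label{sec:outline2}

Only the last iteration has to be examined. There $A\widehat c=P_Ty$, and $\Gamma\le\Lambda$ by the stopping test and \eqref{eq:pyth}.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Suppose first that $|T^*\setminus T|\le k-1$. Theorems~\ref{thm:expand} and~\ref{thm:shrink}, combined with $\Gamma\le\Lambda$, yield
\[
\Gamma\le\frac{ba'+\kappa}{1-ab}\|e\|,\qquad \|c^*_Q\|\le\frac{a'+\kappa a}{1-ab}\|e\|.
\]
From $A(c^*-\widehat c)=(I-P_{\wT})Ac^*+(P_{\wT}-P_T)y-P_{\wT}e$ we get
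\[
\|A(c^*-\widehat c)\|\le\sqrt\beta\,\|c^*_Q\|+\Gamma+\|e\|\le\sqrt\alpha\,K\|e\|.
\]
If instead $|T^*\setminus T|=k$, then $A(c^*-\widehat c)=(I-P_T)Ac^*-P_Te$ has norm at most $\|Ac^*\|+\|e\|$. By Theorem~\ref{thm:init}, this is again at most $\sqrt\alpha\,K\|e\|$. In both cases we conclude with $\sqrt\alpha\,\|c^*-\widehat c\|\le\|A(c^*-\widehat c)\|$.
\end{proof}

\section{Relations to Other Greedy Algorithms}\label{sec:other}

BSP is obtained from the algorithm of Section~\ref{sec:main} by replacing the scores $\|P_gy\|$, $\|P_gr^{l-1}\|$ and $\|Az^l_g\|$ with $\|F_g^\top y\|$, $\|F_g^\top r^{l-1}\|$ and $\|z^l_g\|$. For $M=1$ it is SP. For these scores our method gives a slightly larger constant.

\begin{theorem}\label{thm:bsp}
If $\delta_{M,2k}\le\sqrt2-1$, then BSP recovers every block $k$-sparse $c^*$ from $y=Ac^*$ in finitely many iterations. For every $M$ and all sufficiently large $k$, this is false with $0.465$ in place of $\sqrt2-1$.
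\end{theorem}

The proof is in Appendix~\ref{app:bsp}. To compare with the condition $\delta_{3k}<0.4859$ of \cite{SXL13}, let $q(x)=\|Ax\|^2-\|x\|^2$ and split a $3k$-sparse vector into disjointly supported $k$-sparse parts $x^1,x^2,x^3$. The identity
\[
q(x^1+x^2+x^3)=\sum_{i<j}\Bigl(\tfrac34q(x^i+x^j)-\tfrac14q(x^i-x^j)\Bigr)
\]
shows that $\delta_{3k}\le2\delta_{2k}$. Equality holds for the $3k\times3k$ Gram matrix $(1+\delta)I-(\delta/k)\mathbf 1\mathbf 1^\top$ with $\delta\le1/2$. So the condition of order $2k$ that follows from \cite{SXL13} has the constant $0.4859/2\approx0.243$, against $0.414$ in Theorem~\ref{thm:bsp}. The same Gram matrix shows that Theorem~\ref{thm:bsp} covers some matrices with $\delta_{3k}>0.82$. Conversely, \cite{SXL13} covers matrices with $\sqrt2-1<\delta_{2k}\le\delta_{3k}<0.4859$, so neither result contains the other.

Unlike BSP, GPSP selects the same indices if each $F_g$ is replaced by another basis of its column space. Exact recovery thus holds as soon as $AD$ satisfies the hypothesis of Theorem~\ref{thm:main} for some invertible block-diagonal $D$. For orthonormal blocks the two algorithms coincide. Hence GPSP also succeeds whenever the matrix with orthonormalized blocks has $\delta_{M,2k}\le\sqrt2-1$, however ill-conditioned the original full-rank blocks are.

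\section{Conclusion}\label{sec:conclusion}

GPSP recovers all block $k$-sparse signals exactly and stably when $\delta_{M,2k}\le0.4$. The constant cannot be raised to $0.45$ for $M\ge2$, or to $0.465$ for $M=1$. For SP and BSP the corresponding threshold for exact recovery lies between $\sqrt2-1$ and $0.465$. We have not determined the exact thresholds. Our estimates treat the worst cases of the two stages separately, and closing the gaps will probably require treating them jointly.

\appendix
\section*{Appendix}

\section{Isometry estimates beyond $2k$ blocks}\label{app:tools}

The first lemma bounds $\|Ax\|^2$ from below on three sets of blocks. It gives up the contribution of one set, $Y$, entirely. In both applications the residual is orthogonal to the blocks in $Y$, so that contribution is not needed.

\begin{lemma}\label{lem:sample}
Let $X,Y,Z$ be disjoint sets of at most $k$ indices each, and let $x$ be supported on their union.
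\begin{itemize}
\item[(a)] With $\nu=\max\{1,\kappa|Z|/k\}$,
\[
\|Ax\|^2\ge\alpha\|x_X\|^2+(\beta-2\delta\nu)\|x_Z\|^2.
\]
\item[(b)] If $|X|\le k-1$ and $|Z|\le k-1$, then
\[
\|Ax\|^2\ge\alpha\|x_X\|^2+\beta\|x_Z\|^2-\lambda\sum_{g\in Z}\|Ax_g\|^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider the quadratic form $B(v)=\|Av\|^2-\alpha\|v\|^2$. For block $2k$-sparse $v$ we have $0\le B(v)\le2\delta\|v\|^2$. If $\xi$ is a random vector of mean zero and $x+\xi$ is always block $2k$-sparse, then
\begin{equation}\label{eq:mean}
B(x)+\EE B(\xi)=\EE B(x+\xi)\ge0.
\end{equation}
For an integer $m\ge0$, the polytope $\{p\in[0,1]^n:\sum_gp_g\le m\}$ has only $0$--$1$ vertices. Every point $p$ of it is therefore the vector of inclusion probabilities of a random set with at most $m$ elements.

(a) Put $p_g=1-1/\kappa$ on $Y$ and $p_g=1/\nu$ on $Z$. These numbers sum to at most $k(1-1/\kappa)+k/\kappa=k$. Let $J\subset Y\cup Z$ be a random set with these inclusion probabilities and $|J|\le k$, and let
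\begin{equation}\label{eq:xi}
\xi=\sum_{g\in Y\cup Z}\Bigl(\frac{\mathbf 1_{g\in J}}{p_g}-1\Bigr)x_g.
\end{equation}
Then $x+\xi$ is supported on $X\cup J$ and $\xi$ is supported on $Y\cup Z$, so both are block $2k$-sparse. Since $1/p_g-1=1/\lambda$ on $Y$ and $2\delta/\lambda=\alpha$,
\[
\EE B(\xi)\le2\delta\,\EE\|\xi\|^2=\alpha\|x_Y\|^2+2\delta(\nu-1)\|x_Z\|^2.
\]
Inserting this in \eqref{eq:mean} and using $\alpha+2\delta=\beta$ proves (a).

(b) Let $m=\lfloor k/\kappa\rfloor+1$ and $n=|Z|$. Since $|Y|(1-1/\kappa)\le k+1-m$, there is a random subset of $Y$ with at most $k+1-m$ elements and all inclusion probabilities equal to $1-1/\kappa$. Define $\xi'$ from this subset as in \eqref{eq:xi}, summing over $Y$ only. As before, $\EE B(\xi')\le\alpha\|x_Y\|^2$.

If $n\le m$, put $\xi''=0$. Otherwise let $J$ be a uniformly random $m$-element subset of $Z$, independent of $\xi'$, and put
\[
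\xi''=\sum_{g\in Z}\Bigl(\frac nm\mathbf 1_{g\in J}-1\Bigr)x_g.
\]
The coefficients have mean zero, variance $(n-m)/m$ and pairwise covariance $-(n-m)/(m(n-1))$. Hence
\[
\EE B(\xi'')=\frac{n-m}{m(n-1)}\Bigl(n\sum_{g\in Z}B(x_g)-B(x_Z)\Bigr)\le\frac{n(n-m)}{m(n-1)}\sum_{g\in Z}B(x_g).
\]
Because $\kappa m\ge k\ge n+1$,
\[
\lambda m(n-1)+mn=\kappa m(n-1)+m\ge(n^2-1)+1=n^2,
\]
so $n(n-m)\le\lambda m(n-1)$. Thus $\EE B(\xi'')\le\lambda\sum_{g\in Z}B(x_g)$, and this also holds when $\xi''=0$.

The vector $x+\xi'+\xi''$ has at most $(k-1)+(k+1-m)+m=2k$ non-zero blocks. By independence, $\EE B(\xi'+\xi'')=\EE B(\xi')+\EE B(\xi'')$. So \eqref{eq:mean} gives
\[
B(x)\ge-\alpha\|x_Y\|^2-\lambda\sum_{g\in Z}B(x_g).
\]
This is (b), since $\alpha(1+\lambda)=\beta$.
\end{proof}

Part (b) controls the projection scores of wrong blocks.

\begin{lemma}\label{lem:scores}
Let $X,T,W$ be disjoint, with $|X|,|W|\le k-1$ and $|T|\le k$. Let $h$ be supported on $X\cup T$ and satisfy $P_TAh=0$. Then
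\[
\|(A^\top Ah-h)_X\|^2+\alpha\sum_{g\in W}\|P_gAh\|^2\le\delta^2\|h_X\|^2.
\]
\end{lemma}

\begin{proof}
Let $v=A^\top Ah$, so that $v_T=0$. Any $f$ supported on $X\cup W$ is block $2k$-sparse, and therefore
\[
\|A(h+f)\|^2\le\ip{v_X}{h_X+2f_X}+2\sum_{g\in W}\ip{Ah}{Af_g}+\beta\|f_X\|^2+\beta\|f_W\|^2.
\]
Lemma~\ref{lem:sample}(b), with $Y=T$ and $Z=W$, gives
\[
\|A(h+f)\|^2\ge\alpha\|h_X+f_X\|^2+\beta\|f_W\|^2-\lambda\sum_{g\in W}\|Af_g\|^2.
\]
Put $p=v_X-\alpha h_X$. Subtracting the two bounds,
\[
0\le\ip{p}{h_X+2f_X}+2\delta\|f_X\|^2+\sum_{g\in W}\bigl(2\ip{Ah}{Af_g}+\lambda\|Af_g\|^2\bigr).
\]
Choose $f_X=-p/(2\delta)$, and for $g\in W$ choose $f_g$ with $Af_g=-P_gAh/\lambda$. After multiplication by $2\delta$, the inequality becomes
\[
\alpha\sum_{g\in W}\|P_gAh\|^2\le2\delta\ip{p}{h_X}-\|p\|^2=\delta^2\|h_X\|^2-\|p-\delta h_X\|^2.
\]
Finally, $p-\delta h_X=(v-h)_X$.
\end{proof}

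Part (a) controls the error of a least squares fit on any $k$ of its blocks.

\begin{lemma}\label{lem:fit}
Let $Q$ and $\wT$ be disjoint, with $|Q|\le k$ and $|\wT|\le2k$. Let $u$ be supported on $Q\cup\wT$ and satisfy $P_{\wT}Au=0$. Then every $X\subset\wT$ with $|X|\le k$ satisfies
\[
\|u_X\|^2\le\frac{\delta^2}{\alpha^2}\max\Bigl\{\frac1\kappa,\frac{|Q|}k\Bigr\}\|u_Q\|^2.
\]
\end{lemma}

\begin{proof}
Enlarging $X$ if necessary, we may assume that both $X$ and $Y=\wT\setminus X$ have at most $k$ elements. Let $f=u_X/\lambda-u_Q/2$. Then $u+2f$ is supported on $\wT$, so $\ip{Au}{A(u+2f)}=0$. This gives
\[
\|A(u+f)\|^2=\|Af\|^2\le\beta\|f\|^2.
\]
Apply Lemma~\ref{lem:sample}(a) to $u+f$, with $Z=Q$ and $\nu=\max\{1,\kappa|Q|/k\}$:
\[
\frac{\alpha\kappa^2}{\lambda^2}\|u_X\|^2+\frac{\beta-2\delta\nu}{4}\|u_Q\|^2\le\frac{\beta}{\lambda^2}\|u_X\|^2+\frac\beta4\|u_Q\|^2.
\]
Since $\alpha\kappa^2-\beta=\beta\lambda$, we obtain
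\[
\|u_X\|^2\le\frac{\lambda\delta\nu}{2\beta}\|u_Q\|^2=\frac{\delta^2}{\alpha^2}\cdot\frac\nu\kappa\|u_Q\|^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

\begin{proof}
By Lemma~\ref{lem:basic}(a) and the choice of $T^0$,
\[
\beta\|P_{T^0}y\|^2\ge\|(A^\top y)_{T^0}\|^2\ge\alpha\sum_{g\in T^0}\|P_gy\|^2\ge\alpha\sum_{g\in T^*}\|P_gy\|^2\ge\frac\alpha\beta\|(A^\top y)_{T^*}\|^2\ge\frac{\alpha^2}\beta\|P_{T^*}y\|^2.
\]
The algorithm has not stopped before iteration $l$, so $\|r^{l-1}\|\le\|r^0\|$. Therefore
\[
\|P_Ty\|\ge\|P_{T^0}y\|\ge\kappa^{-1}\|P_{T^*}y\|\ge\kappa^{-1}(\|Ac^*\|-\|e\|).
\]
If $|T^*\setminus T|=k$, then $T$ and $T^*$ are disjoint, and Lemma~\ref{lem:basic}(c) gives $\|P_Ty\|\le\delta\|Ac^*\|+\|e\|$. Hence $(1-\kappa\delta)\|Ac^*\|\le(1+\kappa)\|e\|$. Multiplying by $\alpha$ gives $(1-2\delta-\delta^2)\|Ac^*\|\le2\|e\|$.
\end{proof}

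\section{Proof of Theorem~\ref{thm:expand}}\label{app:expand}

\begin{proof}
Write $r=r^{l-1}$, $v=A^\top r$ and $\Delta=\Delta^l$. Let $X=T^*\setminus T$ and $E=X\cap\Delta$, so that $X$ is the disjoint union of $Q$ and $E$.

\emph{Step 1: the selection rule.} We have $|\Delta\setminus T^*|\ge|T^*\setminus\Delta|\ge|Q|$. Choose $|Q|$ indices in $\Delta\setminus T^*$ and discard those lying in $T$, whose scores are zero. The remaining set $W\subset\Delta$ is disjoint from $T^*\cup T$ and has $|W|\le|Q|\le k-1$. Since no index of $Q$ was selected,
\[
\sum_{g\in Q}\|P_gr\|^2\le\sum_{g\in W}\|P_gr\|^2.
\]
Define $\gamma=\|v_E\|$ and $d=(d_1,d_2,d_3)$ by
\[
d_1=\|(v-c^*)_Q\|,\qquad d_2=\|(v-c^*)_E\|,\qquad d_3=\Bigl(\alpha\sum_{g\in W}\|P_gr\|^2\Bigr)^{1/2}.
\]
Lemma~\ref{lem:basic}(a) gives $\|v_Q\|\le\sqrt\kappa\,d_3$, $d_3\le\|v_W\|$ and $\|v_{\wT}\|^2\le\beta\|P_{\wT}r\|^2=\beta\Gamma^2$. Consequently
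\begin{equation}\label{eq:three}
\|c^*_Q\|\le d_1+\sqrt\kappa\,d_3,\qquad \|c^*_E\|\le d_2+\gamma,\qquad \gamma^2+d_3^2\le\beta\Gamma^2.
\end{equation}

\emph{Step 2: the isometry estimate.} Write $r=Ah+(I-P_T)e$. Here $Ah=(I-P_T)Ac^*$, the vector $h$ is supported on $X\cup T$, and $h_X=c^*_X$. By Lemma~\ref{lem:basic}(a), every $\zeta\in\R^N$ satisfies
\[
\|(A^\top\zeta)_X\|^2+\alpha\sum_{g\in W}\|P_g\zeta\|^2\le\|(A^\top\zeta)_{X\cup W}\|^2\le\beta\|\zeta\|^2.
\]
Use this with $\zeta=(I-P_T)e$. Lemma~\ref{lem:scores}, the triangle inequality and \eqref{eq:three} then give
\begin{equation}\label{eq:d}
\|d\|\le\delta\|c^*_X\|+\sqrt\beta\,\|e\|\le\delta\,\Phi(d)+\sqrt\beta\,\|e\|,
\end{equation}
where
\[
\Phi(d)=\bigl((d_1+\sqrt\kappa\,d_3)^2+(d_2+\gamma)^2\bigr)^{1/2}.
\]

\emph{Step 3: removing the noise term.} With $\gamma$ fixed, $\Phi$ is Lipschitz on $\R^3$ with constant $\sqrt{1+\kappa}$. Let
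\[
\varepsilon=\frac{\sqrt\beta\,\|e\|}{1-\delta\sqrt{1+\kappa}}.
\]
Put $\bar d=0$ if $\|d\|\le\varepsilon$, and $\bar d=(1-\varepsilon/\|d\|)d$ otherwise. Then $\|d-\bar d\|\le\varepsilon$, $0\le\bar d_3\le d_3$, and
\begin{equation}\label{eq:dbar}
\|\bar d\|\le\delta\,\Phi(\bar d).
\end{equation}
Indeed, \eqref{eq:dbar} is trivial for $\bar d=0$. Otherwise \eqref{eq:d} gives
\[
\|\bar d\|=\|d\|-\varepsilon\le\delta\Phi(\bar d)+\delta\sqrt{1+\kappa}\,\varepsilon+\sqrt\beta\,\|e\|-\varepsilon=\delta\Phi(\bar d).
\]
Put $t=\bar d_1+\sqrt\kappa\,\bar d_3$. By \eqref{eq:three}, $\|c^*_Q\|\le t+\sqrt{1+\kappa}\,\varepsilon=t+a'\|e\|$. It remains to show that $t\le a\Gamma$.

\emph{Step 4: a scalar inequality.} Let $\theta=\delta^2/(\alpha\beta)$, so that $1+\theta=1/(\alpha\beta)$. The maximum of $\delta^2(s+\gamma)^2-s^2$ over $s\in\R$ is $\theta\gamma^2$. Squaring \eqref{eq:dbar} therefore gives
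\[
\bar d_1^{\,2}+\bar d_3^{\,2}\le\delta^2t^2+\theta\gamma^2.
\]
Add $\theta\bar d_3^{\,2}$ to both sides and use the last inequality in \eqref{eq:three}:
\[
\bar d_1^{\,2}+\frac{\bar d_3^{\,2}}{\alpha\beta}\le\delta^2t^2+\frac{\delta^2}{\alpha}\Gamma^2.
\]
By the Cauchy--Schwarz inequality, the left side is at least $t^2/(1+\kappa\alpha\beta)=t^2/(1+\beta^2)$. Rearranging gives $t^2\le a^2\Gamma^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:shrink}}\label{app:shrink}

\begin{proof}
Write $z=z^l$, $u=c^*-z$ and $s=|Q|/k$. Let $R=\wT\setminus T'$ be the set of discarded blocks, so $|R|\le k$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:loss}
\Lambda=\|(I-P_{T'})Az\|\le\sqrt\beta\,\|z_R\|.
\end{equation}
Let $\Theta=\max\{\|u_X\|:X\subset\wT,\ |X|\le k\}$. We claim that
\begin{equation}\label{eq:zR}
\|z_R\|^2\le(\kappa-\lambda s)\,\Theta^2.
\end{equation}
Outside $T^*$ we have $z=-u$. Put $n=|R\cap T^*|$. If $n=0$, then $\|z_R\|=\|u_R\|\le\Theta$, and \eqref{eq:zR} follows from $\kappa-\lambda s\ge1$.

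Suppose $n\ge1$. We have $|T^*\setminus T'|=|Q|+n\le k$, and $|T'\setminus T^*|\ge|Q|+n$ because $|T'|\ge|T^*|$. Let $m$ be the minimum of $\|z_j\|^2$ over $j\in T'\setminus T^*$, attained at $j_0$. For $g\in R$, the shrinking rule gives
\[
\alpha\|z_g\|^2\le\|Az_g\|^2\le\|Az_{j_0}\|^2\le\beta m.
\]
In the definition of $\Theta$, first take $X$ to be $R\setminus T^*$ together with $n$ indices of $T'\setminus T^*$. Then take $X$ to be $|Q|+n$ indices of $T'\setminus T^*$. These two choices show that
\begin{equation}\label{eq:twosets}
\|z_{R\setminus T^*}\|^2+nm\le\Theta^2,\qquad(|Q|+n)m\le\Theta^2.
\end{equation}
Since $n/(|Q|+n)\le1-s$, we get
\[
\|z_R\|^2\le\|z_{R\setminus T^*}\|^2+\kappa nm\le\Theta^2+\lambda nm\le\bigl(1+\lambda(1-s)\bigr)\Theta^2,
\]
which is \eqref{eq:zR}.

Next write $u=u'-u''$, where $u''$ is supported on $\wT$ and $Au''=P_{\wT}e$. Then $\|u''\|\le\|e\|/\sqrt\alpha$. The vector $u'$ is supported on $Q\cup\wT$, with $u'_Q=c^*_Q$ and $Au'=(I-P_{\wT})Ac^*$. Lemma~\ref{lem:fit} applies to $u'$ and gives
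\begin{equation}\label{eq:Theta}
\Theta\le\frac\delta\alpha\max\{1/\kappa,s\}^{1/2}\|c^*_Q\|+\frac{\|e\|}{\sqrt\alpha}.
\end{equation}
The factor in \eqref{eq:zR} decreases with $s$, while the factor in \eqref{eq:Theta} increases. We have $(\kappa-\lambda s)/\kappa\le1$. Also $\lambda\le4/3$ for $\delta\le2/5$, so
\[
s(\kappa-\lambda s)=s+\lambda s(1-s)\le s+\tfrac43s(1-s)\le\tfrac{49}{48}.
\]
Combining \eqref{eq:loss}, \eqref{eq:zR} and \eqref{eq:Theta},
\[
\Lambda\le\sqrt{\frac{49\beta}{48}}\,\frac\delta\alpha\|c^*_Q\|+\sqrt{\frac{\beta\kappa}{\alpha}}\,\|e\|=b\|c^*_Q\|+\kappa\|e\|.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

Gram matrices that differ from a multiple of the identity by a rank-one term are a known source of counterexamples for $\ell_1$ minimization \cite{DG09,CZ14}. We use such a matrix for $M=1$. For $M=2$ we add a term that lowers the responses of some true blocks.

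\begin{proof}
It suffices to treat $M=1$ and $M=2$. For larger $M$, enlarge $N$ and append to every block new unit columns, orthogonal to each other and to all existing columns. This preserves the BRIC bound and all scores. We use the following parameters.
\[
\begin{array}{c|cccccc}
 &\delta&s&\tau&\bar w&\bar c&D\\\hline
M=1&0.465&4/5&0&1&2.77&1\\
M=2&0.45&6/7&5/4&(1,\tau)&(1.83,\,3.4)&\operatorname{diag}(1,1/\kappa)
\end{array}
\]

\emph{The matrix.} Partition the block indices into sets $\{0\},Q,E,O$ with
\[
|Q|=\lfloor sk\rfloor,\qquad|E|=k-1-|Q|,\qquad|O|=k+|Q|.
\]
Thus $G=2k+|Q|$. Let $\mathbf e_1$ be the first coordinate vector of $\R^M$. Let $w\in\R^{GM}$ have the block $\bar w$ at each index in $E$, and the block $\mathbf e_1$ at all other indices. For $M=1$ put $\Pi=0$. For $M=2$, let $\Pi$ be the orthogonal projector onto the vectors that are supported on the second coordinates of the blocks in $E$ and whose entries sum to zero. Then $\Pi w=0$. Define
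\[
\mu=1-\frac1\kappa,\qquad\omega=\frac{\mu}{2k+\tau^2|E|},\qquad H=I-\omega ww^\top-\mu\Pi.
\]
Since $\mu<2/3$ and $\omega\|w\|^2\le3\mu/2<1$, the matrix $H$ is positive definite. Set $A=\sqrt\beta\,H^{1/2}$.

Let $x$ be block $2k$-sparse. Obtain $w'$ from $w$ by setting to zero the first coordinate of each block outside the support of $x$. Then $\ip wx=\ip{w'}x$, $\Pi w'=0$ and $\omega\|w'\|^2\le\mu$. Hence
\[
0\le\omega\ip wx^2+\mu\|\Pi x\|^2\le\mu\|(I-\Pi)x\|^2+\mu\|\Pi x\|^2=\mu\|x\|^2.
\]
As $\beta(1-\mu)=\alpha$, this proves $\delta_{M,2k}\le\delta$. When $k\to\infty$, the diagonal block $H_{gg}$ tends to $D$ for $g\in E$, and to the identity for all other $g$.

\emph{The signal.} Let $c^*$ have the block $2\mathbf e_1$ at each index in $Q$, the block $\bar c$ at each index in $E$, and zero blocks on $O$. Its block at index $0$ is $c_0\mathbf e_1$, where $c_0$ is determined by $\omega\ip w{c^*}=2$.

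\emph{The least squares fits.} Let $J$ be an index set that either contains $E$ or is disjoint from $E$. Put
\[
\eta_J=\frac{\ip{w}{c^*_{J^c}}}{1/\omega-\|w_J\|^2},\qquad h=c^*_{J^c}+\eta_Jw_J.
\]
Then $\Pi h=0$ and $\omega\ip wh=\eta_J$, so $Hh=(c^*-\eta_Jw)_{J^c}$ vanishes on $J$. It follows that $Ah$ is the residual of the fit on $J$, and that the fitted vector is $(c^*-\eta_Jw)_J$. Let $p\in\R^M$ be the $g$th block of $c^*-\eta_Jw$. The squared score of block $g$, divided by $\beta$, equals
\begin{equation}\label{eq:scores}
p^\top H_{gg}^{-1}p\quad\text{for selection }(g\notin J),\qquad p^\top H_{gg}\,p\quad\text{for shrinking }(g\in J).
\end{equation}

By construction $\eta_\varnothing=2$. Let $J_1$ consist of $0$ and any $k-1$ indices of $O$, and let $J_2=\{0\}\cup E\cup O$. With $m=2+(1-s)\tau^2$, as $k\to\infty$,
\[
\eta_{J_1}\to\eta_1=\frac{2s+(1-s)\ip{\bar w}{\bar c}}{m/\mu-1},\qquad\eta_{J_2}\to\eta_2=\frac{2\lambda s}{m}.
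\]
Write $p(\eta)=\bar c-\eta\bar w$. Substituting the parameters gives the following values.
\[
\begin{array}{c|cc}
 &M=1&M=2\\\hline
\eta_1&2.154\cdot93/200=1.0016\ldots&18.08\cdot96/1735=1.0003\ldots\\
\eta_2&744/535&1152/913\\
p(2)^\top D^{-1}p(2)&0.59\ldots&2.16\ldots\\
p(\eta_1)^\top D^{-1}p(\eta_1)&3.12\ldots&12.8\ldots\\
p(\eta_2)^\top D\,p(\eta_2)&1.902\ldots&1.583\ldots\\
\eta_2^2&1.933\ldots&1.592\ldots
\end{array}
\]
Moreover $c_0/k\to2m/\mu-\eta_1(m/\mu-1)>0$, so $c_0\to\infty$. For large $k$ we thus have $T^*=\{0\}\cup Q\cup E$.

\emph{The run of GPSP.} We compare the limits of the scores \eqref{eq:scores}. The comparisons between the four classes used below are strict, so they hold for all large $k$.
\begin{itemize}
\item In the initialization, the score of block $0$ tends to infinity. The limit is $4$ on $O$, less than $3$ on $E$, and $0$ on $Q$. Hence $T^0$ has the form $J_1$.
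\item In the expansion, the limit is greater than $3$ on $E$. It is $\eta_1^2>1$ on $O\setminus T^0$ and $(2-\eta_1)^2<1$ on $Q$. Since $|E|+|O\setminus T^0|=k$, we get $\wT^1=J_2$.
\item In the shrinking, the score of block $0$ tends to infinity. The limit is $\eta_2^2$ on $O$ and is smaller on $E$. Hence $T^1$ again has the form $J_1$.
\end{itemize}
Permutations of $O$ preserve $H$ and $c^*$, so $\|r^1\|=\|r^0\|$. GPSP stops and returns the fit on $T^0$, whose only true block is $0$.
\end{proof}

Removing the stopping test would not help in this example, since every later $T^l$ also has the form $J_1$.

\section{Proof of Theorem~\ref{thm:bsp}}\label{app:bsp}

\begin{proof}
Take $\delta=\sqrt2-1$, so that $\beta=\sqrt2$, $1/\kappa=\delta$, $\alpha\beta=2\delta$ and $\delta^2/\alpha^2=1/2$. Assume $c^*\ne0$, and use the notation of Section~\ref{sec:outline1} for the iterates of BSP.

The initialization and Lemma~\ref{lem:basic}(a) give
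\[
\|P_Ty\|^2\ge\|P_{T^0}y\|^2\ge\frac{\|(A^\top y)_{T^0}\|^2}\beta\ge\frac{\|(A^\top y)_{T^*}\|^2}\beta\ge\frac{\|y\|^2}\kappa>\delta^2\|y\|^2.
\]
By Lemma~\ref{lem:basic}(c), $T$ meets $T^*$, so $|T^*\setminus T|\le k-1$.

Define $v,E,W,d_1,d_2,\gamma$ as in Appendix~\ref{app:expand}, but now put $d_3=\|v_W\|$. The selection rule gives $\|v_Q\|\le d_3$, so $t=d_1+d_3\ge\|c^*_Q\|$. As before, $\|c^*_E\|\le d_2+\gamma$ and $\gamma^2+d_3^2\le\beta\Gamma^2$. Lemma~\ref{lem:basic}(a) gives $\alpha\sum_{g\in W}\|P_gr^{l-1}\|^2\ge d_3^2/\kappa=\delta d_3^2$. Lemma~\ref{lem:scores} then yields
\[
d_1^2+d_2^2+\delta d_3^2\le\delta^2t^2+\delta^2(d_2+\gamma)^2.
\]
Eliminating $d_2$ and $\gamma$ as in Step 4 of Appendix~\ref{app:expand}, where now $\theta=\delta/2$, we obtain
\[
d_1^2+\frac{3\delta}2d_3^2\le\delta^2t^2+\frac\delta2\beta\Gamma^2.
\]
By the Cauchy--Schwarz inequality, the left side is at least $3\delta t^2/(2+3\delta)$. Therefore
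\begin{equation}\label{eq:bsp}
\beta\Gamma^2\ge\Bigl(\frac6{2+3\delta}-2\delta\Bigr)t^2\ge1.02\,\|c^*_Q\|^2.
\end{equation}

In the notation of Appendix~\ref{app:shrink}, the shrinking rule of BSP gives $\|z_g\|^2\le m$ for $g\in R$ when $n\ge1$. The first inequality in \eqref{eq:twosets} then gives $\|z_R\|\le\Theta$, which also holds when $n=0$. By \eqref{eq:loss}, Lemma~\ref{lem:fit} and \eqref{eq:bsp},
\[
\Lambda^2\le\beta\Theta^2\le\frac\beta2\|c^*_Q\|^2\le\frac{\Gamma^2}{1.02}.
\]
In the last iteration $\Lambda\ge\Gamma$, so $\Gamma=0$. Then $c^*_Q=0$ by \eqref{eq:bsp}, hence $U=0$ and $r^{l-1}=0$. The output is therefore $c^*$.

For the negative statement, take the example for $M=1$ in Appendix~\ref{app:fail}. All its columns have the same norm, so SP and GPSP make the same choices on it. Appending orthonormal columns as in that appendix gives an example for BSP with any block size.
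\end{proof}

\end{document}
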